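\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{mathptmx}
\newtheorem{definition}{Definition}
\newtheorem{alphatheorem}{Theorem}
\renewcommand{\thealphatheorem}{\Alph{alphatheorem}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Counting polling dates: a short proof of the Dubey--Sahi theorem on single-party sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Suppose that each voter is loyal to one party and turns out with a fixed
probability, independently across voters and polling dates. Dubey and Sahi
showed that, under monotone election rules with independent tie-breaking,
merging polling dates cannot lower any party's chance of winning every
election. They derived this from a generalization of the Harris inequality to
$n$ nonnegative functions that are monotone in the same directions.

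We give a short, self-contained proof of their inequality in full generality.
With the other voters held fixed, the product of the functions is a polynomial
with nonnegative coefficients in one voter's actions. Each monomial has mean
$q^{k}$, where $q$ is a probability and $k$ is a number of polling dates.
Merging dates cannot increase $k$.

\textbf{MSC Classification:} 60C05, 60E15, 91B12. \quad
\textbf{JEL Classification:} D72.

\textbf{Keywords:} Polling schedules, sweeps, correlation inequalities.

\section{Introduction}

A citizen who goes to the polls on a day with several elections can vote in all
of them, and one who stays home misses them all. The electoral calendar
therefore affects how results are correlated, even if it changes nobody's
opinion. This matters for proposals to synchronize elections, such as India's
``One Nation, One Election''. Dubey and Sahi \cite{DS} proved that, in a model
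with loyal voters and independent turnout, synchronization can only raise the
chance that a given party \emph{sweeps}, that is, wins every election.

For a single voter the reason is plain. If a party needs her to turn out on $k$
different dates, and she does so on each with probability $q$, then its chance
is $q^{k}$, and fewer dates are better. The purpose of this note is to show
that \emph{the general theorem reduces to this observation on multiplying out a
product}. The theorems below are from \cite{DS}, whose lettering we keep. Our
contribution is the shorter proof.

\subsection{Main results}

There are finitely many voters, parties and elections. Voter $h$ supports the
same party throughout. On each of her polling dates she turns out with
probability $p_{h}$, independently of other voters and other dates, and then
votes in all the elections scheduled for her on that date. A party's chance of
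winning an election is determined by the set of people who vote in it. Any
remaining randomness, such as tie-breaking, is independent across
elections.\footnote{This last convention is implicit in \cite{DS}, where the
sweep probability for a given turnout is taken to be the product of the win
probabilities.} These assumptions are in force in Theorems \ref{ThA}--\ref{ThC}.

In the simplest setting, two parties contest a presidency and the seats of a
parliament. Each contest is decided by plurality, with a coin toss in case of a
tie.

\begin{alphatheorem}
\label{ThA} One party is at least as likely to win both the presidency and a
majority of the seats when the two elections share a date as when they do not.
\end{alphatheorem}

More generally, allow any number of parties and elections, and any rules such
that

(a) no election has two winners;

(b) one more vote for a party, at any turnout, weakly raises its chance of
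winning that election and weakly lowers the chance of each other party.

\noindent Grouping the elections by date gives a partition $\pi$. A partition
$\pi'$ is \emph{coarser} than $\pi$ if each block of $\pi$ lies in a block of
$\pi'$.

\begin{alphatheorem}
\label{ThB} Under (a) and (b), passing to a coarser partition cannot lower the
probability of a sweep.
\end{alphatheorem}

Finally, the dates may vary from voter to voter. A \emph{staggered schedule}
$\Pi=(\pi_{h})$ gives each voter her own partition, and $\Pi'$ is
\emph{coarser} than $\Pi$ if $\pi'_{h}$ is coarser than $\pi_{h}$ for every $h$.

\begin{alphatheorem}
\label{ThC} Under (a) and (b), passing to a coarser staggered schedule cannot
lower the probability that a given party sweeps, nor the probability that some
party sweeps.
\end{alphatheorem}

Theorems \ref{ThA} and \ref{ThB} are special cases of Theorem \ref{ThC}. Its
mathematical content is the correlation inequality stated below as Theorem
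\ref{ThD}.

\subsection{Structure of the paper}

Section \ref{sec:proofs} proves Theorem \ref{ThD}, using no outside result, and
then derives Theorem \ref{ThC} and the Harris inequality. Section
\ref{sec:earlier} compares the proof with earlier ones and credits its
ingredients. Sections \ref{sec:turnout} and \ref{sec:one} explain what it needs
from the turnout model, and why it treats the voters one at a time.

\section{Proofs}
\label{sec:proofs}

Let $H$ be a finite set of voters and $L=\{1,\ldots,n\}$ a set of elections.
Let $\Pi=(\pi_{h})_{h\in H}$ be a tuple of partitions of $L$, and let
$\mathbf{p}\in[0,1]^{H}$. Each voter $h$ tosses one coin for each block of
$\pi_{h}$, with probability $p_{h}$ of heads, and all tosses are independent.
Let $H_{l}$ be the set of voters who get heads for the block containing $l$.

\begin{definition}
Let $F=(f_{1},\ldots,f_{n})$ be real functions on the subsets of $H$, and put
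\[
E(\Pi,\mathbf{p},F)=\Ex\,\prod_{l\in L}f_{l}(H_{l}).
\]
A function $f$ is \emph{increasing at} $h$ if $f(S\cup\{h\})\ge f(S)$ for all
$S\subseteq H$, and \emph{decreasing at} $h$ if $-f$ is increasing at $h$. The
tuple $F$ is \emph{aligned} if at each $h$ its members are all increasing or
all decreasing.
\end{definition}

\begin{alphatheorem}
\label{ThD} If $F$ is aligned and nonnegative, and $\Pi'$ is coarser than
$\Pi$, then $E(\Pi',\mathbf{p},F)\ge E(\Pi,\mathbf{p},F)$ for every
$\mathbf{p}$.
\end{alphatheorem}

\begin{proof}
It is enough to coarsen the partition of one voter $h$ at a time. If the
$f_{l}$ are all increasing at $h$, let $x_{l}$ be the indicator of
$h\in H_{l}$ and put $q=p_{h}$. Otherwise let $x_{l}$ be the indicator of
$h\notin H_{l}$ and put $q=1-p_{h}$.

Condition on the coins of the other voters. Then $f_{l}(H_{l})$ is a
nonnegative increasing function of the bit $x_{l}$, so it equals
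$a_{l}+b_{l}x_{l}$, with constants $a_{l},b_{l}\ge0$ that do not depend on
$\pi_{h}$. Hence $\prod_{l}f_{l}(H_{l})$ is a fixed nonnegative combination of
the monomials $\prod_{l\in D}x_{l}$, $D\subseteq L$. Since $h$ tosses one coin
per block,\footnote{As usual $q^{0}=1$, also when $q=0$.}
\begin{equation}
\label{count}
\Ex\,\prod_{l\in D}x_{l}=q^{k},\quad\text{where $k$ is the number of blocks of
$\pi_{h}$ that meet $D$.}
\end{equation}
Coarsening $\pi_{h}$ cannot increase $k$, so it cannot decrease $q^{k}$.
\end{proof}

The two applications are obtained as in \cite{DS}.
\medskip

\begin{proof}[Proof of Theorem \ref{ThC}]
Fix a party, and let $f_{l}(S)\ge0$ be its chance of winning election $l$ when
the set of people voting in it is $S$. By (b), every $f_{l}$ is increasing at
the party's supporters and decreasing at all other voters, so $F$ is aligned.
The party sweeps with probability $E(\Pi,\mathbf{p},F)$, and Theorem \ref{ThD}
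gives the first claim. By (a), sweeps by different parties are disjoint events,
so summing over the parties gives the second.
\end{proof}

\begin{alphatheorem}[Harris \cite{Harris}]
\label{ThE} Let $S$ contain each $h\in H$ independently with probability
$p_{h}$. If $f_{1},f_{2}$ are increasing at every $h$, then
\[
\Ex[f_{1}(S)f_{2}(S)]\ge\Ex[f_{1}(S)]\,\Ex[f_{2}(S)].
\]
\end{alphatheorem}

\begin{proof}
Covariance is unaffected by adding constants, so we may take $f_{1},f_{2}\ge0$.
The left side is $E(\Pi',\mathbf{p},F)$ with every $\pi'_{h}=\{\{1,2\}\}$, and
the right side is $E(\Pi,\mathbf{p},F)$ with every $\pi_{h}=\{\{1\},\{2\}\}$.
Apply Theorem \ref{ThD}.
\end{proof}

\section{Discussion}

\subsection{Earlier Proofs}
\label{sec:earlier}

The proof in \cite{DS} also begins by isolating one voter, and we have taken
that step from there. It then makes a second reduction, breaking her coarsening
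into a chain of mergers of two blocks. For each merger it conditions on her
remaining coins as well as those of the other voters, and groups the factors
into five products. It computes the expectation with one toss and with two,
factors the difference, and checks the signs of the factors. Dubey, Sahi and
Wang \cite[Propositions 6, 8 and 9]{DSW} had used the same argument for
increasing functions. The proof above needs neither the chain of mergers nor
the covariance identity. The count \eqref{count} applies to all of a voter's
partitions at once, and no difference of expectations has to be computed.

The closest argument that we know is that of Gatterbauer and Suciu
\cite[Section 4.3 and Theorem 4.8]{GS}, in work on probabilistic databases.
They take a conjunction of Boolean functions that are increasing in a shared
variable, and give each function an independent copy of that variable. Once the
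other variables are fixed, the result is $0$, $1$, or a conjunction of some of
the copies, and they compare probabilities case by case. In electoral language,
the surviving copies correspond to the elections in which the voter is pivotal.
Theorem \ref{ThD} can be reached from their theorem by decomposing each $f_{l}$
into indicators of level sets, complementing the variables at which the
functions decrease, and splitting the blocks of each $\pi'_{h}$ one after
another. Writing $f_{l}=a_{l}+b_{l}x_{l}$ removes the level sets and the cases,
and \eqref{count} removes the iteration over blocks.

Our ingredients are themselves classical. McDiarmid \cite{McD} compared
percolation models by changing one independent group of variables at a time.
The expansion into monomials is the binary case of a standard fact about the
upper orthant order: a product of nonnegative increasing functions of separate
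variables is a nonnegative mixture of indicators of upper orthants (see
\cite[Section 6.G]{SS}).

\subsection{Dependence Across Dates}
\label{sec:turnout}

The way a voter behaves across dates enters the proof only through
\eqref{count}. Suppose that the voters remain independent of one another, but
that each has an arbitrary joint law of attendance at the $n$ elections. Fix a
direction of monotonicity for each voter, and define her bits $x_{l}$
accordingly. Then a change in these laws weakly raises
$\Ex\prod_{l}f_{l}(H_{l})$ for every nonnegative $F$ aligned in those
directions if and only if it weakly raises $\Ex\prod_{l\in D}x_{l}$ for every
voter and every $D\subseteq L$.

For sufficiency, change one voter's law at a time and use the same expansion.
For necessity, take $f_{l}(H_{l})=x_{l}$ for $l\in D$ and $f_{l}=1$ otherwise.
The condition is exactly the upper orthant order on each voter's bits.

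\subsection{One Voter at a Time}
\label{sec:one}

One might hope to shorten the proof further by expanding in all the voters at
once, but the coefficients need not then be nonnegative. Take two voters and
two elections, with $p_{1}=p_{2}=1/2$. Suppose that a party needs both voters
to win the first election, and at least one to win the second. It sweeps with
probability $3/16$ if both voters have separate dates, and with probability
$1/4$ otherwise. Thus merging the first voter's dates gains $1/16$ when the
second voter's dates are separate, and gains nothing when they are merged.

If the sweep probability were a fixed nonnegative combination of products
$2^{-k_{1}}2^{-k_{2}}$, with each $k_{h}$ a block count for voter $h$ as in
\eqref{count}, then the second gain would be at least the first. So no such
formula exists in general.

\end{document}
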